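\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\gH}{\mathcal H}
\newcommand{\gS}{\mathcal S}
\newcommand{\gM}{\mathcal M}
\newcommand{\gL}{\mathcal L}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\msg}{\mathsf m}
\newcommand{\bj}{\mathbf j}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\near}{\operatorname{near}}
\newcommand{\Enc}{\operatorname{Enc}}

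\title{Sampling High-Dimensional Interventional Distributions in Polynomial Time:\\ The Optimal MMD Exponent in Kernel Models, Assuming One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods estimate an interventional distribution by a signed combination of observed outcomes, and then search for samples that match it. We determine how accurately any polynomial-time algorithm can sample. Outcomes lie in the unit ball of $\R^d$, and error is maximum mean discrepancy (MMD) for an RBF, inverse multiquadric or Riesz kernel. The conditional mean embedding lies in a Sobolev ball, or within $1/n$ of a ball of an RBF space with intercept. Suppose that $d$ grows polynomially with the sample size $n$, and that one-way functions secure against polynomial-size circuits exist. Then, for every logging law and every intervention, the best worst-case error in polynomial time is an explicit one-sided modulus of continuity, up to an arbitrarily small power of $n$. Resampling the data with nonnegative weights attains it. With unlimited computation, the best error is the two-sided modulus, which corresponds to signed weights. The two can differ polynomially. For a hard intervention at an interior value of a $p$-dimensional treatment with density bounded above and below, the RBF model permits estimation of the embedding at rate $n^{-1/2}$, up to logarithms. The best polynomial-time sampling exponent is only $2/(4+p)$, which two derivatives already give.
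\end{abstract}

\section{Introduction}

Some causal questions call for whole outcomes, such as images, drawn from the law that an intervention would induce. Kernel methods divide this task in two. They first estimate the mean embedding of that law by a weighted sum of observed outcome features. They then select or transport particles until the particles have a matching embedding \citep{muandet,anan,bozkurt}.

The first step is well understood, and its error does not depend on the outcome dimension. Its weights are signed, however. The estimate is therefore not a distribution, and the second step is a nonconvex search. Analyses of kernel herding take each global maximization as given. \citet{bozkurt}, whose work is our starting point, use an MMD gradient flow \citep{arbel} and assume gradient dominance along its path. Other methods train a generative model on a debiased objective \citep{doublegen,dance}. All of these approaches raise the same question: can one sample, in polynomial time, as accurately as one can estimate?

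We answer this question for high-dimensional outcomes in the conditional embedding model of \citet{bozkurt}, with standard input kernels and without an overlap assumption. If one-way functions exist, negative weights cannot be turned into samples efficiently. In the worst case over the model, no flow or trained generator improves by a power of $n$ on resampling the observed outcomes with the best nonnegative weights.

The difficulty in the lower bound is that two requirements conflict. An outcome must be tied to its treatment so rigidly that no efficient algorithm can adapt it to a slightly different treatment. Yet the embedding of the outcome law must depend smoothly on the treatment. We obtain rigidity from digital signatures, as earlier work on synthetic data did \citep{dwork,ullman}. We obtain smoothness by secret-sharing both the signed value and the verification of its signature.

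Our contributions are as follows.
(i) For polynomially growing outcome dimension, and assuming one-way functions secure against circuits, we prove a lower bound on the MMD error of all polynomial-time samplers. It holds for every logging law and intervention, and a convex reweighting procedure matches it up to $n^{\varepsilon}$ for every $\varepsilon>0$.
(ii) We compare this rate with the unrestricted minimax rate, which follows from classical arguments.
(iii) We compute both rates for hard interventions on continuous treatments with densities bounded above and below. Polynomial-time samplers gain nothing from smoothness beyond order two in the interior, or beyond order one at the endpoint of a scalar treatment.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:weights} defines the two rates, Section~\ref{sec:procedure} describes the samplers, and Section~\ref{sec:guarantees} gives the guarantees. Related work is discussed in Appendix~\ref{app:related}, and the remaining appendices contain the proofs.

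\section{Problem Statement}
\label{sec:problem}

\noindent\textbf{Interventional target.}
Let $S=(A,X)$ collect a treatment and covariates in a Polish space $\gS=\mathcal A\times\mathcal X$. A logging policy $\pi_0$ and a known intervention $\pi$ define
\[
P_S(da,dx)=\pi_0(da\mid x)P_X(dx),\qquad \nu(da,dx)=\pi(da\mid x)P_X(dx).
\]
The outcome $Z$, possibly a fixed encoding of a structured object, lies in the closed unit ball of $\R^d$. Let $Q_{(a,x)}$ be the law of the potential outcome $Z(a)$ given $X=x$. Under consistency and conditional exchangeability, the data are $n$ independent pairs with $S_i\sim P_S$ and $Z_i\mid S_i\sim Q_{S_i}$. The target is
\[
Q^\pi=\int Q_s\,\nu(ds).
\]
We do not assume $\nu\ll P_S$. Both $P_S$ and $\pi$ may depend on $n$.

\medskip
\noindent\textbf{Discrepancy.}
The outcome kernel $k$ is one of
\[
e^{-\gamma|z-z'|^2},\qquad (1+\gamma|z-z'|^2)^{-\alpha},\qquad \tfrac12\bigl(|z|^\alpha+|z'|^\alpha-|z-z'|^\alpha\bigr),
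\]
with fixed positive parameters, and $\alpha<2$ in the last case. These are the RBF, inverse multiquadric and Riesz kernels. Write $\gH$ for the reproducing kernel Hilbert space (RKHS), $\varphi$ for the feature map, and
\[
\mu_Q=\int\varphi\,dQ,\qquad \chi(\pi)=\mu_{Q^\pi},\qquad \MMD_k(Q,Q')=\|\mu_Q-\mu_{Q'}\|_{\gH}.
\]

\noindent\textbf{Outcome model.}
Let $k_S$ be a fixed measurable kernel on $\gS$, with separable RKHS $\gH_S$, norm $\|\cdot\|_S$ and feature map $\varphi_S$.

\begin{assumption}[Input kernel]
\label{ass:kernel}
We have $k_S(s,s)\le1$ for all $s$, and one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $u\in C^\infty(\R)$, the set $\{u\circ g:\|g\|_S\le1\}$ is a bounded subset of $\gH_S$. In this case put $\zeta_n=0$.
\item $\gS$ is a compact subset of a Euclidean space and $k_S(s,s')=\frac12(1+e^{-\gamma_S|s-s'|^2})$ with $\gamma_S>0$. In this case put $\zeta_n=1/n$.
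\end{enumerate}
\end{assumption}

Case (a) includes every Sobolev space $H^\beta$ on a cube with $\beta$ greater than half the dimension, and hence the Mat\'ern kernels. This is the classical composition theorem \citep[Theorem~2.87]{bcd}, applied after extension to the whole space. In both cases $\gH_S$ contains the constants and $\sup|g|\le\|g\|_S$.

Fix $B\ge2\|1\|_S$. The model $\gM_{n,d}$ consists of the Markov kernels $Q$ from $\gS$ to the unit ball of $\R^d$ for which some operator $H_0:\gH_S\to\gH$ satisfies
\begin{equation}
\|H_0\|_{\rm HS}\le B,\qquad \sup_{s\in\gS}\|\mu_{Q_s}-H_0\varphi_S(s)\|_{\gH}\le\zeta_n .
\label{eq:model}
\end{equation}
With $\zeta_n=0$, this is the attainability assumption of \citet[Assumption~D.2]{bozkurt}, with a norm bound and imposed at every $s$.

\medskip
\noindent\textbf{Efficient samplers.}
A \emph{sampler} is a randomized map from the data to a finitely supported probability measure $\widehat Q$ on $\R^d$.

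\begin{definition}[Efficient sampler]
\label{def:efficient}
A sampler is efficient if, for some constant $c$, it runs in two stages. First, an arbitrary randomized computation on $S_1,\dots,S_n$, which may use $P_S$ and $\pi$, selects a Boolean circuit of size at most $(nd)^c$. Second, this circuit reads the signs and the first $(nd)^c$ binary digits of the coordinates of $Z_1,\dots,Z_n$, and writes a list of points of $\R^d$ in the same format. The output $\widehat Q$ is supported on this list, with arbitrary weights.
\end{definition}

The definition covers every randomized polynomial-time algorithm on digitized data. Examples are a particle flow with polynomially many particles, steps and bits, and a generative model that is trained and then sampled in polynomial time. The generated points need not lie in the unit ball.

\begin{assumption}[One-way functions]
\label{ass:owf}
There is a polynomial-time computable function that no polynomial-size circuit family inverts on a uniformly random input with non-negligible probability.
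\end{assumption}

\section{Signed and Nonnegative Weights}
\label{sec:weights}

Write $g_+=\max(g,0)$, $\nu g=\int g\,d\nu$ and $\mu_\nu=\int\varphi_S\,d\nu$. The two rates are
\begin{align*}
\rho_n^{\pm}&=\sup\bigl\{\nu g:\ \|g\|_S^2+nP_S(g^2)\le1\bigr\},\\
\rho_n^{+}&=\sup\bigl\{\nu g:\ \|g\|_S^2+nP_S(g_+^2)\le1\bigr\}.
\end{align*}
The first is the usual modulus of continuity \citep{donoho,mou}. It measures how large a function can be under the intervention while being nearly zero on the data. The second only requires the function to be nearly nonpositive on the data.

\begin{proposition}[Weighting representation]
\label{prop:dual}
Under Assumption~\ref{ass:kernel}, both suprema are attained. The minimum of
\begin{equation}
\|\mu_\nu-P_S(w\varphi_S)\|_S^2+n^{-1}P_S(w^2)
\label{eq:population}
\end{equation}
equals $(\rho_n^\pm)^2$ over all $w\in L^2(P_S)$, and equals $(\rho_n^+)^2$ over nonnegative $w\in L^2(P_S)$. Moreover,
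\begin{equation}
(\|1\|_S^2+n)^{-1/2}\le\rho_n^\pm\le\rho_n^+ .
\label{eq:floor}
\end{equation}
\end{proposition}

If $w_0=d\nu/dP_S$ exists and is square integrable, then $\rho_n^+\le\|w_0\|_{L^2(P_S)}/\sqrt n$. Thus the two rates have the same order whenever this norm stays bounded.

\section{Sampling Procedure}
\label{sec:procedure}

The upper bounds use kernel balancing weights \citep{kallus}. Draw $A_i^\pi\sim\pi(\cdot\mid X_i)$ independently and set $\widehat\mu_\nu=n^{-1}\sum_i\varphi_S(A_i^\pi,X_i)$. For $v\in\R^n$, define
\[
\gL(v)=\Bigl(\bigl\|\textstyle\sum_iv_i\varphi_S(S_i)-\widehat\mu_\nu\bigr\|_S^2+|v|^2\Bigr)^{1/2},\qquad h(v)=\sum_iv_i\varphi(Z_i).
\]

\noindent\textbf{Signed target and exhaustive search.}
Let $v^\pm$ minimize $\gL$ over $\R^n$. This takes one linear solve, and $h(v^\pm)$ is a kernel ridge estimate of $\chi(\pi)$. The \emph{exhaustive sampler} returns the empirical law of $n$ points whose embedding is closest to $h(v^\pm)$. The points range over the grid of mesh $2^{-n-d}$ in the unit ball.

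\medskip
\noindent\textbf{Resampling.}
Algorithm~\ref{alg:resample} restricts the weights to be nonnegative. The Hessian of $\gL^2$ lies between $2I$ and $2(n+1)I$. Given the kernel evaluations, projected gradient descent therefore completes the first step in $O(n\log n)$ iterations. The algorithm is efficient and does not use $\pi_0$.

\begin{algorithm}[h]
\caption{Nonnegative resampling}
\label{alg:resample}
\begin{algorithmic}[1]
\STATE Find $v^+\ge0$ with $\gL(v^+)\le\min_{v\ge0}\gL(v)+n^{-1/2}$.
\STATE Set $\bar v=v^+/\sum_iv_i^+$, or take $\bar v$ uniform if $v^+=0$.
\STATE Draw $n$ indices independently from $\bar v$.
\RETURN the empirical law of the selected outcomes, truncated to $n+d$ binary digits.
\end{algorithmic}
\end{algorithm}

\section{Statistical and Computational Guarantees}
\label{sec:guarantees}

\subsection{Unrestricted sampling error}

The benchmark is a Hilbert-valued form of known results for linear functionals \citep{donoho,mou}.

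\begin{proposition}[Statistical rate]
\label{prop:statistical}
Under Assumption~\ref{ass:kernel}, there are $c,C>0$, depending only on $k$, $k_S$ and $B$, such that the following hold for all $n,d,P_S,\pi$.
\begin{enumerate}[label=(\roman*),nosep]
\item Uniformly over $\gM_{n,d}$, we have $\E\|h(v^\pm)-\chi(\pi)\|_{\gH}\le C\rho_n^\pm$, and the exhaustive sampler satisfies $\E\MMD_k(\widehat Q,Q^\pi)\le C\rho_n^\pm$.
\item Every $\gH$-valued estimator $\widehat h$, including the embedding of any sampler's output, satisfies $\sup_{\gM_{n,d}}\E\|\widehat h-\chi(\pi)\|_{\gH}\ge c\rho_n^\pm$.
\end{enumerate}
\end{proposition}

\subsection{Polynomial-time sampling error}

\begin{theorem}[Optimal rate of efficient samplers]
\label{thm:main}
Suppose Assumption~\ref{ass:kernel} holds, and let $P_S$ and $\pi$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For all $n$ and $d$, Algorithm~\ref{alg:resample} satisfies
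\[
\sup_{Q\in\gM_{n,d}}\E\MMD_k(\widehat Q,Q^\pi)\le C\rho_n^+,
\]
where $C$ depends only on $k$, $k_S$ and $B$.
\item Suppose also that Assumption~\ref{ass:owf} holds, and that $n^\delta\le d_n\le n^{1/\delta}$ for some $\delta\in(0,1]$. For every efficient sampler and every $\varepsilon>0$, there is a sequence of outcome models in $\gM_{n,d_n}$ under which
\[
\Pr\bigl\{\MMD_k(\widehat Q,Q^\pi)\ge n^{-\varepsilon}\rho_n^+\bigr\}\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

Part (ii) is our main result, and it is proved in Appendix~\ref{app:lower}. The construction starts from a function $g$ attaining $\rho_n^+$. Each outcome contains a message and a digital signature of it. The message consists of a random identifier and real-valued secret shares of a multiple of $g(S_i)$. The signature can be checked by constraints on three coordinates at a time. At the same time, every small set of coordinates has a law that depends smoothly on $g(S_i)$, which places the construction in the model.

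An efficient sampler cannot authenticate a new message. It can reuse observed messages, but few of them carry values as large as the target requires, and reusing those few concentrates mass on their identifiers. We build one RKHS function that detects both the low values and the concentration. The constraint $nP_S(g_+^2)\le1$ is exactly what bounds its norm.

\subsection{Continuous treatments}

Let $\mathcal A=[-1,1]^p$ and $\mathcal X=[-1,1]^q$, with $p\ge1$ and $q\ge0$. Fix $P_X$ with a bounded density, and fix a logging density $\pi_0(a\mid x)$ lying between two positive constants. Consider the hard intervention $\pi(\cdot\mid x)=\delta_{a_0}$. When $q=0$, this is ordinary conditional generation. In the \emph{Sobolev model}, $\gH_S=H^\beta(\gS)$ with $\beta>(p+q)/2$, and we put $b=\beta-p/2$. In the \emph{RBF model} of Assumption~\ref{ass:kernel}(b), we put $b=\infty$.

\begin{corollary}[Saturation of efficient samplers]
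\label{cor:dose}
In this setting, $\rho_n^\pm\asymp n^{-b/(2b+p)}$ in the Sobolev model, and $n^{-1/2}\lesssim\rho_n^\pm\lesssim(\log n)^pn^{-1/2}$ in the RBF model. In both models,
\[
\rho_n^+\asymp
\begin{cases}
n^{-b/(2b+p)},&a_0\text{ interior and }b<2,\\
n^{-2/(4+p)},&a_0\text{ interior and }b>2,\\
n^{-1/3},&p=1,\ a_0=\pm1\text{ and }b>1.
\end{cases}
\]
Hence, under Assumption~\ref{ass:owf} and for $n^\delta\le d_n\le n^{1/\delta}$, the optimal error exponents are those of Table~\ref{tab:rates}.
\end{corollary}

\begin{table}[h]
\centering
\caption{Optimal exponents of $1/n$ in the worst-case error, under the conditions of Corollary~\ref{cor:dose}.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
&Embedding estimation&Unrestricted sampling&Efficient sampling\\
\midrule
Sobolev, interior, $b>2$&$b/(2b+p)$&$b/(2b+p)$&$2/(4+p)$\\
RBF, interior&$1/2$&$1/2$&$2/(4+p)$\\
Sobolev, endpoint, $p=1$, $b>1$&$b/(2b+1)$&$b/(2b+1)$&$1/3$\\
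\bottomrule
\end{tabular}
\end{table}

In the RBF model, the treatment dimension affects the statistical rate only through logarithms, while the efficient exponent tends to zero as $p$ grows. The curse of dimensionality in the treatment is therefore computational.

\begin{remark}[Particle flows]
Under Assumption~\ref{ass:owf}, no polynomial-time procedure turns every signed target $h(v)$, $|v|\le1$, with error $e$ into particles with expected error $O(d^{C}(e+n^{-1/2}))$, for any fixed $C$. Otherwise, applying it to $h(v^\pm)$ with $d=\lceil n^\delta\rceil$ and small $\delta$ would contradict Corollary~\ref{cor:dose}. A guarantee of this form for a particle flow must use a further hypothesis, such as gradient dominance or overlap.
\end{remark}

\subsection{Scope of the lower bound}

Some complexity assumption is needed. For an RBF outcome kernel with rational $\gamma$, the exhaustive search becomes an NP optimization problem once its inputs and objective are rounded. It would be efficient if $\mathrm P=\mathrm{NP}$.

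The lower bound also uses the fact that \eqref{eq:model} constrains the embedding and not the outcome density. Overlap in the outcome space removes the obstacle, by the comparison argument of black-box importance sampling \citep{liulee}.

\begin{proposition}[Outcome overlap]
\label{prop:outcome}
Let $P_Z$ be the law of $Z_i$, and suppose $w_Z=dQ^\pi/dP_Z$ exists and lies in $L^2(P_Z)$. For any estimator $\widehat h$, let $\widehat v$ minimize the convex function $\|h(v)-\widehat h\|_{\gH}$ over probability vectors. Then
\[
\E\|h(\widehat v)-\chi(\pi)\|_{\gH}\le2\E\|\widehat h-\chi(\pi)\|_{\gH}+2\|w_Z\|_{L^2(P_Z)}/\sqrt n .
\]
\end{proposition}

\section{Conclusion}

In the kernel models studied here, signed weights determine how well an interventional law can be estimated in MMD. Assuming one-way functions and polynomially growing outcome dimension, nonnegative weights determine how well it can be sampled in polynomial time, up to an arbitrarily small power of $n$. For hard interventions on continuous treatments, the two rates can differ polynomially. The lower bound is a worst-case statement. It shows that a generator can gain a power of $n$ over resampling only by using structure beyond the smoothness of the conditional embedding.

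\appendix

\section{Discussion of Related Work}
\label{app:related}

\paragraph{Sampling from estimated embeddings.}
\citet{muandet} and \citet{anan} recover samples from counterfactual embeddings by herding. \citet{bozkurt} transport particles toward a signed, doubly robust target, and propagate its error under overlap and gradient dominance. Our lower bound does not conflict with their guarantees, since the two rates have the same order when the density ratio is bounded in $L^2$. It determines what any polynomial-time method can achieve as that condition is relaxed.

\paragraph{Minimax weights.}
The link between moduli of continuity and linear estimators is due to \citet{donoho} and his predecessors. \citet{mou} develop it for RKHS off-policy estimation without overlap. Balancing weights and their duals are studied in \citep{kallus,bruns}. It is also classical that a nonnegative smoothing kernel has order at most two. Our upper bounds and rate calculations use these ideas. The new statement is that the limits of nonnegative weights apply to all polynomial-time samplers, including those that create new outcomes.

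\paragraph{Hardness of generation.}
Signatures were used to prove hardness of generation by \citet{dwork} and \citet{de}, and recently by \citet{risteski} for Ising models. The closest technique is that of \citet{ullman}. They make signatures locally checkable, so that matching low-order marginals forces a synthetic data set to reproduce a record. We borrow this idea. In these works the data come from the target, and copying them counts as failure. Under our criterion copying is allowed, and it would give error $O(n^{-1/2})$ on their instances. Matching a supplied list of moments is also known to be hard \citep{kurkin,crog}, but that problem involves no observations or smoothness model. None of these results gives a rate in the sample size.

\paragraph{Masked computation.}
Lemma~\ref{lem:mask} is a simple form of the private circuits of \citet{isw} and the zero-knowledge proofs of \citet{kpt}. We prove the version that we need. Its role here is to make a conditional mean embedding smooth.

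\section{Proofs for the Weighting Procedures}
\label{app:upper}

\subsection{Kernel preliminaries}

Each outcome kernel has $\|\varphi(z)\|_{\gH}\le1$ on the unit ball, with equality on the sphere. The distance $\|\varphi(z)-\varphi(z')\|_{\gH}$ is a fixed function of $|z-z'|$. It is positive for $z\ne z'$ and at most $C|z-z'|^{c}$ for some $c>0$. Truncating coordinates to $n+d$ digits thus changes an embedding by $O(2^{-cn})$, which \eqref{eq:floor} lets us absorb.

Let $\gH_\gamma$ and $\MMD_\gamma$ refer to the kernel $e^{-\gamma|z-z'|^2}$. For each outcome kernel there is a nonzero measure $\lambda$ on $(0,\infty)$, independent of $d$, such that
\begin{equation}
\MMD_k^2=\int\MMD_\gamma^2\,\lambda(d\gamma)
\label{eq:mixture}
\end{equation}
on compactly supported probability measures. For the RBF kernel, $\lambda$ is a point mass. For the inverse multiquadric kernel, it is a gamma law. For the Riesz kernel, use $|u|^\alpha=c_\alpha\int_0^\infty(1-e^{-\gamma|u|^2})\gamma^{-1-\alpha/2}d\gamma$.

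The functions $z^{\bj}e^{-\gamma|z|^2}$, indexed by multi-indices $\bj$, form an orthogonal basis of $\gH_\gamma$ with
\begin{equation}
\|z^{\bj}e^{-\gamma|z|^2}\|_{\gH_\gamma}^2=\bj!\,(2\gamma)^{-|\bj|};
\label{eq:basis}
\end{equation}
see \citep[Section~4.4]{steinwart}. The multinomial theorem then gives
\begin{equation}
\bigl\langle(u\cdot z)^je^{-\gamma|z|^2},\,(u'\cdot z)^je^{-\gamma|z|^2}\bigr\rangle_{\gH_\gamma}=j!\,(2\gamma)^{-j}(u\cdot u')^j.
\label{eq:ridge}
\end{equation}

\subsection{Duality}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
We treat nonnegative weights. For signed weights, delete the positive parts throughout. The objective \eqref{eq:population} is continuous and strongly convex, so it has a minimizer $w^*\ge0$. Call its minimum $\varrho^2$, and put $g^*=\mu_\nu-P_S(w^*\varphi_S)$. Every feasible $g$ satisfies
\[
\nu g=\langle g,g^*\rangle_S+P_S(w^*g)\le\|g\|_S\|g^*\|_S+\|g_+\|_{L^2(P_S)}\|w^*\|_{L^2(P_S)}\le\varrho .
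\]
The constant $g=(\|1\|_S^2+n)^{-1/2}$ is feasible for both problems, so $\varrho>0$. Together with $g_+^2\le g^2$, this also gives \eqref{eq:floor}.

First-order optimality says that $P_S[(w^*-ng^*)(w-w^*)]\ge0$ for all $w\ge0$. Thus $w^*$ is the projection of $ng^*$ onto the nonnegative cone, that is, $w^*=ng^*_+$. It follows that
\[
\nu g^*=\|g^*\|_S^2+nP_S[(g_+^*)^2]=\varrho^2 .
\]
Hence $g^*/\varrho$ is feasible and attains the value $\varrho$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:statistical}(i) and Theorem~\ref{thm:main}(i)]
Let $(v,\rho)$ be $(v^\pm,\rho_n^\pm)$ or $(v^+,\rho_n^+)$, and let $w^*$ be the corresponding minimizer of \eqref{eq:population}. Define $\gL_0$ like $\gL$, with $\mu_\nu$ in place of $\widehat\mu_\nu$. Then $|\gL-\gL_0|\le\|\widehat\mu_\nu-\mu_\nu\|_S$, and the right side has expectation at most $n^{-1/2}$. The vector $v_i^\circ=w^*(S_i)/n$ is feasible, and independence gives
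\[
\E\gL_0(v^\circ)^2\le\|P_S(w^*\varphi_S)-\mu_\nu\|_S^2+2n^{-1}P_S[(w^*)^2]\le2\rho^2 .
\]
Therefore $\E\gL_0(v)\le\sqrt2\rho+3n^{-1/2}\le C\rho$.

Condition on the $S_i$ and $A_i^\pi$, which determine $v$. The terms $\varphi(Z_i)-\mu_{Q_{S_i}}$ are independent and centered, with second moments at most one. By \eqref{eq:model}, the conditional expectation of $\|h(v)-\chi(\pi)\|_{\gH}$ is at most
\[
|v|+B\bigl\|\textstyle\sum_iv_i\varphi_S(S_i)-\mu_\nu\bigr\|_S+\zeta_n(1+\sqrt n|v|)\le(B+2)\gL_0(v)+n^{-1}.
\]
Hence $\E\|h(v)-\chi(\pi)\|_{\gH}\le C\rho$.

An independent sample of size $n$ from $Q^\pi$ has expected squared MMD at most $1/n$. Some configuration of $n$ grid points is thus within $Cn^{-1/2}$ of $Q^\pi$. By the triangle inequality, the exhaustive sampler has error at most $2\|h(v^\pm)-\chi(\pi)\|_{\gH}+Cn^{-1/2}$.

For Algorithm~\ref{alg:resample},
\[
\|h(\bar v)-h(v^+)\|_{\gH}\le\bigl|\textstyle\sum_iv_i^+-1\bigr|=\bigl|\bigl\langle1,\sum_iv_i^+\varphi_S(S_i)-\mu_\nu\bigr\rangle_S\bigr|\le B\gL_0(v^+).
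\]
Resampling and truncation add at most $Cn^{-1/2}$ in expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outcome}]
Put $v_i^\circ=w_Z(Z_i)/n$, and normalize it to $\bar v^\circ$ as in Algorithm~\ref{alg:resample}. Then
\[
\|h(\bar v^\circ)-\chi(\pi)\|_{\gH}\le\|h(v^\circ)-\chi(\pi)\|_{\gH}+\bigl|\textstyle\sum_iv_i^\circ-1\bigr|.
\]
Each term on the right is the norm of a centered average and has expectation at most $\|w_Z\|_{L^2(P_Z)}/\sqrt n$. Optimality of $\widehat v$ gives
$\|h(\widehat v)-\chi(\pi)\|_{\gH}\le2\|\widehat h-\chi(\pi)\|_{\gH}+\|h(\bar v^\circ)-\chi(\pi)\|_{\gH}$.
\end{proof}

\subsection{Statistical lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:statistical}(ii)]
Let $g$ attain $\rho_n^\pm$, and let $e$ be a unit vector. For $j\in\{0,1\}$, let $Q^j_s$ give mass $\frac12\pm\frac j4g(s)$ to $\pm e$. Its embedding is
\[
\tfrac12\{\varphi(e)+\varphi(-e)\}+\tfrac j4g(s)\{\varphi(e)-\varphi(-e)\},
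\]
so \eqref{eq:model} holds exactly with $\|H_0\|_{\rm HS}\le\|1\|_S+\frac12\le B$. The Kullback--Leibler divergence of the data law under $Q^1$ from that under $Q^0$ is at most $nP_S(g^2)/4\le1/4$. Their total variation distance is thus at most $1/2$. The two targets are at distance $\Delta=\frac14\rho_n^\pm\|\varphi(e)-\varphi(-e)\|_{\gH}$. The two risks of any estimator therefore sum to at least $\Delta/2$.
\end{proof}

\section{Proof of the Computational Lower Bound}
\label{app:lower}

We prove Theorem~\ref{thm:main}(ii). Throughout, $n$ is sufficiently large. Constants may depend on the kernels, $\delta$, $\varepsilon$ and the signature scheme. They do not depend on $n$, $P_S$, $\pi$ or the keys.

We use the following theorem \citep{naor,rompel}; see also \citep[Chapter~6]{goldreich}.

\begin{theorem}[Digital signatures]
\label{thm:signature}
Under Assumption~\ref{ass:owf}, there are polynomial-time algorithms that generate keys $(sk,vk)$ from a security parameter $1^L$, sign bit strings using $sk$, and deterministically verify signatures using $vk$. Honest signatures always verify. A polynomial-size circuit family that is given $vk$ and a signing oracle produces a valid signature on an unqueried message with probability tending to zero as $L\to\infty$.
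\end{theorem}

By padding, we may assume that the signature length is determined by $L$ and the message length.

\subsection{A locally checkable masked encoding}

Let $L\ge3$ and $\tau=\lfloor(L-1)/2\rfloor$, so that $2\tau<L$.

\begin{lemma}[Masking]
\label{lem:mask}
Let $\mathsf C(\msg,\sigma)$ be a circuit of NAND gates with $G$ inputs and gates in total. There is a random bit string $\Enc(\msg,\sigma)$, defined whenever $\mathsf C(\msg,\sigma)=1$, and a list of constraints on at most three coordinates each. The list depends only on $\mathsf C$ and $L$. The length of the string and the number of constraints are $O(GL^4)$, and the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Enc(\msg,\sigma)$ begins with $\msg$ and satisfies every constraint.
\item From any string that begins with $\msg'$ and satisfies every constraint, one can compute $\sigma'$ with $\mathsf C(\msg',\sigma')=1$.
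\item For each set $J$ of at most $\tau$ coordinates, the law of $\Enc(\msg,\sigma)_J$ depends on $(\msg,\sigma)$ only through at most $2\tau$ bits of $\msg$, at positions determined by $J$.
\end{enumerate}
Constructing the constraints, encoding and decoding take time polynomial in $G$ and $L$.
\end{lemma}

\begin{proof}
Work over $\mathbb F_2$. Call each input or gate output a wire. For each wire $\omega$, independently, choose shares $\omega_1,\dots,\omega_L$ uniformly subject to their sum being the value of the wire. The \emph{base bits} are $\msg$ and all the shares. They satisfy
\[
\msg_i+\sum_j\omega_j=0,\qquad 1+\sum_{j,j'}\omega_j\omega'_{j'}+\sum_j\omega''_j=0,\qquad 1+\sum_j\omega_j=0 .
\]
The first equation is for the wire carrying $\msg_i$. The second is for a gate with inputs $\omega,\omega'$ and output $\omega''$. The third is for the output wire.

Each equation has the form $\sum_{e=1}^N\mathsf t_e=0$, where $L<N\le L^2+L+1$ and each term $\mathsf t_e$ is a product of at most two base bits. For each equation, independently, label the edges of the complete graph on $\{1,\dots,N\}$ by bits $\mathsf f_{ee'}=\mathsf f_{e'e}$, uniformly subject to
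\begin{equation}
\sum_{e'\ne e}\mathsf f_{ee'}=\mathsf t_e,\qquad e=1,\dots,N.
\label{eq:flow}
\end{equation}
On a connected graph, such a system is solvable exactly when its right sides sum to zero, as one sees by removing leaves from a spanning tree. A uniform solution can be drawn by Gaussian elimination.

At each vertex $e$, order the incident edges and form running sums. Set $\Sigma_{e,0}=\mathsf t_e$, and let $\Sigma_{e,l}$ be $\Sigma_{e,l-1}$ plus the $l$th edge label. The encoding lists the base bits, the edge labels and the running sums. The constraints are the relations defining the running sums, together with $\Sigma_{e,N-1}=0$. This gives (i) and the size bounds.

The constraints imply \eqref{eq:flow}. Summing over $e$ counts each edge twice and recovers the original equation. The sums of the shares therefore form an accepting computation on the message $\msg'$, which proves (ii).

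For (iii), assign each running sum in $J$ to its vertex, and each edge label in $J$ to one of its endpoints. In a given equation, let $V$ be the set of assigned vertices, so that $|V|\le\tau<N$. Take any labeling of the edges meeting $V$ that satisfies \eqref{eq:flow} on $V$. It extends to a full solution, because the remaining system lives on a nonempty complete graph and its right sides sum to zero. A linear projection of the uniform law on an affine space is uniform on its image. Given the base bits, the edges meeting $V$ are thus uniform subject only to the equations on $V$. The joint law of these edges and of the running sums at $V$ depends only on $(\mathsf t_e)_{e\in V}$.

It follows that the conditional law of the coordinates in $J$ depends only on a fixed set of at most $2\tau$ base bits, including those that lie in $J$. Since $2\tau<L$, the shares in this set are independent and uniform for every $(\msg,\sigma)$. The other bits in the set belong to $\msg$.
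\end{proof}

\subsection{The outcome model}

Consider messages of at most $L^2$ bits, and apply Lemma~\ref{lem:mask} to the verification circuit with $vk$ built in. Choose a constant $c_1\ge3$ such that, for large $L$, the length of the encoding and the number of constraints are at most $L^{c_1}$. Set
\[
D=\lfloor n^{\min(\delta,\varepsilon/6)}\rfloor,\quad L=\lfloor(D/4)^{1/c_1}\rfloor,\quad \ell=\lfloor\sqrt L\rfloor,\quad \eta=2^{-\ell},\quad \theta=L^{-3}.
\]
Then $D\le d_n$ and $\theta\ge1/D$. The parameter $L$ grows like a positive power of $n$, so $\eta$ decays faster than every power of $n$. Fix an integer $r\ge2$, independent of $n$, with $L^r\ge n^3$. From now on we identify bits with signs.

Every $\xi\in[-4,4]$ has digits $q_1(\xi),\dots,q_\ell(\xi)\in\{\pm1\}$ such that
\[
\Bigl|\xi-\sum_{l=1}^\ell2^{2-l}q_l(\xi)\Bigr|\le4\eta .
\]
Fix a measurable choice of these digits, and a $C^\infty$ probability density $f_0$ supported in $[-1,1]$. Given keys and $t\in[-1,1]$, let $\Lambda_t$ be the law of $Y\in\{\pm1\}^D$ generated as follows.
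\begin{enumerate}
\item Draw $U_0,\dots,U_L$ independently from $f_0$, put $U_{L+1}=U_1$, and set
\[
\xi_j=\theta t+\eta U_0+U_j-U_{j+1},\qquad j=1,\dots,L.
\]
\item Draw an independent uniform identifier $R\in\{\pm1\}^L$. The message $\msg$ consists of all the digits $q_l(\xi_j)$ and $R$. Sign it to obtain $\sigma$.
\item Divide the coordinates into three blocks. The \emph{core} $I_c$ holds $\Enc(\msg,\sigma)$. The block $I_r$ holds $\lfloor D/(2L)\rfloor$ copies of $R$. The \emph{pad} $I_p$ holds independent uniform signs.
\end{enumerate}
The block sizes satisfy $|I_c|\le D/4\le|I_p|$ and $D/4\le|I_r|\le D/2$.

Call a sign vector \emph{legal} if its core satisfies the constraints of Lemma~\ref{lem:mask}, and each coordinate in $I_r$ equals the corresponding identifier bit in the core. In total there are at most $D$ constraints. Every draw from $\Lambda_t$ is legal.

Let $\psi(y)=\sum_jc_j'y_j$, where $c_j'=2^{2-l}/L$ if coordinate $j$ of the message holds an $l$th digit, and $c_j'=0$ otherwise. Then $0\le c_j'\le1$ and $\sum_jc_j'\le4$. The average of the $\xi_j$ is $\theta t+\eta U_0$, so
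\begin{equation}
|\psi(Y)-\theta t|\le5\eta\qquad\text{almost surely under }\Lambda_t .
\label{eq:readout}
\end{equation}

Finally, let $g$ attain $\rho_n^+$, so that
\begin{equation}
\sup|g|\le\|g\|_S\le1,\qquad nP_S(g_+^2)\le1,\qquad\nu g=\rho_n^+ .
\label{eq:g}
\end{equation}
Put $z(y)=(y/\sqrt D,0,\dots,0)\in\R^{d_n}$. We define $Q_s$ to be the law of the unit vector $z(Y)$ for $Y\sim\Lambda_{g(s)}$.

\subsection{Attainability}

For $J\subseteq\{1,\dots,D\}$, write $y^J=\prod_{j\in J}y_j$ and $u_J(t)=\E_{\Lambda_t}Y^J$. If $J$ meets the pad, then $u_J=0$. Among the other sets, call $J$ \emph{light} if $|J\cap I_c|\le\tau$, and \emph{heavy} otherwise.

\begin{lemma}[Smooth moments]
\label{lem:moments}
Each $u_J$ is smooth on $[-1,1]$. For every $i\ge1$ there is $C_i$, depending only on $i$ and $f_0$, such that
\[
\sup|u_J^{(i)}|\le C_iL^{-i}\quad\text{for light }J,\qquad \sup|u_J^{(i)}|\le C_i\eta^{-i}\quad\text{for all }J .
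\]
\end{lemma}

\begin{proof}
The construction depends on $t$ only through $\theta t+\eta U_0$. The $i$th derivative in $t$ of the density of this variable has $L^1$ norm $(\theta/\eta)^i\|f_0^{(i)}\|_1$. This proves smoothness and the second bound.

Let $J$ be light. By Lemma~\ref{lem:mask}(iii), $\E[Y^J\mid\msg,\sigma]$ depends only on $R$ and on at most $2\tau<L$ digits. Integrating out $R$ gives $u_J(t)=\E\Phi(\xi)$, where $|\Phi|\le1$ and $\Phi$ omits at least one $\xi_j$. After a cyclic relabeling, assume that it omits $\xi_L$.

Put $V_j=U_j-j\theta t$ for $1\le j\le L$. For $j<L$ we have $\xi_j=\eta U_0+V_j-V_{j+1}$. Hence
\[
u_J(t)=\int\widetilde\Phi(v)\prod_{j=1}^Lf_0(v_j+j\theta t)\,dv,
\]
where $|\widetilde\Phi|\le1$ and $\widetilde\Phi$ does not depend on $t$. Differentiate $i$ times by the Leibniz rule. In each term at most $i$ factors are differentiated, and the others integrate to one. The result is bounded by $C_i(\theta\sum_{j\le L}j)^i\le C_iL^{-i}$.
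\end{proof}

\begin{lemma}[Functions of an RKHS element]
\label{lem:compose}
The following hold uniformly over $\|g\|_S\le1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption~\ref{ass:kernel}(a), there are $k_0\ge1$ and $C$ with $\|u\circ g\|_S\le C\|u\|_{C^{k_0}[-1,1]}$ for all smooth $u$.
\item Under Assumption~\ref{ass:kernel}(b), for each fixed $i\ge1$ there is $g_{[i]}\in\gH_S$ with $\sup_{\gS}|g^i-g_{[i]}|\le n^{-2}$ and $\|g_{[i]}\|_S\le n^{o(1)}$. Also, $g$ is uniformly within $n^{-2}$ of a polynomial of degree $O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the linear maps $u\mapsto u\circ g$ from the Fr\'echet space $C^\infty[-1,1]$ to $\gH_S$. They have closed graphs, since convergence in either space implies pointwise convergence. They are pointwise bounded by assumption. The closed graph theorem and the uniform boundedness principle give the claim.

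(b) Write $g=c+g_0$, where $|c|\le1$ and $g_0$ is the restriction of an element of the unit ball of $\gH_{\gamma_S}$. By \eqref{eq:basis} and Cauchy--Schwarz, $g$ extends to an entire function with $|g(s)|\le2e^{2\gamma_S|s|^2}$ for complex $s$. Thus $G(s)=g(s)^i\exp(\gamma_S\sum_ls_l^2)$ is entire and bounded by $Ce^{C|s|^2}$. Cauchy's estimate on the polydisc of radius $\sqrt N$ bounds its Taylor coefficients:
\[
|G_{\bj}|\le C^{N+1}N^{-N/2}\qquad\text{for }|\bj|=N .
\]
Let $N_n=\lceil6\log n/\log\log n\rceil$ and $g_{[i]}(s)=e^{-\gamma_S|s|^2}\sum_{|\bj|\le N_n}G_{\bj}s^{\bj}$. On the compact set $\gS$, the error is at most $\sum_{N>N_n}C^{N+1}N^{-N/2}\le n^{-3+o(1)}$. By \eqref{eq:basis} and $\bj!\le|\bj|^{|\bj|}$, the norm is at most $C^{N_n+1}=n^{o(1)}$. Truncating the Taylor series of $g$ itself gives the last claim.
\end{proof}

\begin{lemma}[Membership in the model]
\label{lem:member}
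For all large $n$ and every key pair, $Q\in\gM_{n,d_n}$.
\end{lemma}

\begin{proof}
Let $e_J=2^{-D}\sum_yy^J\varphi(z(y))$, so that $\varphi(z(y))=\sum_Jy^Je_J$. The value $k(z(y),z(y'))$ depends only on the Hamming distance between $y$ and $y'$. Hence the $e_J$ are orthogonal, and $\kappa_J=\|e_J\|_{\gH}^2$ depends only on $|J|$. Also $\sum_J\kappa_J=k(z(y),z(y))=1$, and
\[
\mu_{Q_s}=\sum_Ju_J(g(s))\,e_J .
\]

Group the sets $J$ by $J\cap I_r$ and by $j=|J\setminus I_r|$. Within a group, $\kappa_J$ is constant. The fraction of its sets that avoid the pad is $\binom{|I_c|}{j}/\binom{|I_c|+|I_p|}{j}\le2^{-j}$. Therefore
\begin{equation}
\sum_{J\text{ heavy}}\kappa_J\le2^{-\tau}.
\label{eq:heavy}
\end{equation}
For functions $g_J\in\gH_S$, the operator $H_0=\sum_Je_J\otimes g_J$ satisfies $H_0\varphi_S(s)=\sum_Jg_J(s)e_J$ and $\|H_0\|_{\rm HS}^2=\sum_J\kappa_J\|g_J\|_S^2$.

In case (a), take $g_J=u_J\circ g$, so that the representation is exact. Apply Lemma~\ref{lem:compose}(a) to $u_J-u_J(0)$, and use $|u_J(0)|\le1$. Lemma~\ref{lem:moments}, \eqref{eq:heavy} and Minkowski's inequality give
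\[
\|H_0\|_{\rm HS}\le\|1\|_S+C/L+C\,2^{k_0\ell-\tau/2}=\|1\|_S+o(1)\le B .
\]

In case (b), take $g_J=0$ unless $J$ is light. For light $J$, take
\[
g_J=u_J(0)+\sum_{i=1}^{r-1}\frac{u_J^{(i)}(0)}{i!}\,g_{[i]} .
\]
Then $\|g_J\|_S\le\|1\|_S+Cn^{o(1)}/L\le B$, so $\|H_0\|_{\rm HS}\le B$. For light $J$, Taylor's theorem gives $\sup|u_J\circ g-g_J|\le CL^{-r}+Cn^{-2}\le Cn^{-2}$. By \eqref{eq:heavy}, the total approximation error is at most $Cn^{-2}+2^{-\tau/2}\le1/n$.
\end{proof}

\subsection{A separating witness}

Let $Y_i$, $\msg_i$ and $R_i$ be the sign vector, message and identifier of observation $i$. For a real vector $y$, write $\bar y$ for its vector of signs, with zero counted as positive. Call $z\in\R^{d_n}$ a \emph{forgery} if the signs of its first $D$ coordinates form a legal vector whose message is not among $\msg_1,\dots,\msg_n$. The next lemma uses no computational assumption.

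\begin{lemma}[Accurate samples contain a forgery]
\label{lem:witness}
Fix any key pair. With probability at least $1-2D^{-8}$ over the data, every finitely supported probability measure $\widehat Q$ on $\R^{d_n}$ with no forgery in its support satisfies
\[
\MMD_k(\widehat Q,Q^\pi)\ge cD^{-5}\rho_n^+ .
\]
\end{lemma}

\begin{proof}
Define the following polynomials on $\R^D$:
\begin{align*}
\widetilde\psi(y)&=\sum_jc_j'\,\frac{3y_j-y_j^3}2,&
\bin(y)&=\sum_j(y_j^2-1)^2,\\
\viol(y)&=\sum_{(I,\mathsf p)}\prod_{j\in I}(y_j+\mathsf p_j)^2,&
\near_i(y)&=\Bigl(\frac1{|I_r|}\sum_{j\in I_r}Y_{ij}y_j\Bigr)^{2r}.
\end{align*}
Here $I$ runs over the coordinate sets of the constraints, and $\mathsf p\in\{\pm1\}^I$ runs over the patterns that the constraint forbids. There are at most $8D$ such pairs. Put
\[
F=\widetilde\psi-2\bin-4\viol-5\eta-2\theta\sum_{i=1}^ng_+(S_i)\near_i .
\]
Every subtracted term is nonnegative.

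\emph{Step 1: $F(y)\le0$ unless $\bar y$ is legal and carries a new message.}
For $u\ge0$,
\[
\Bigl|\frac{3u-u^3}2-1\Bigr|=\frac{(u-1)^2(u+2)}2\le(u^2-1)^2 .
\]
By symmetry, $\widetilde\psi(y)\le\psi(\bar y)+\bin(y)\le4+\bin(y)$. So $F(y)\le0$ if $\bin(y)\ge4$.

If $\bar y$ is illegal, it agrees with some forbidden pattern $\mathsf p$ on $I$. Then $|y_j+\mathsf p_j|\ge1$ for $j\in I$, so $\viol(y)\ge1$ and again $F(y)\le0$.

It remains to treat the case where $\bin(y)<4$ and $\bar y$ is legal with message $\msg_i$. By \eqref{eq:readout}, $\psi(\bar y)=\psi(Y_i)\le\theta g(S_i)+5\eta$. Also, $\bar y$ agrees with $Y_i$ on $I_r$. Since $(|y_j|-1)^2\le(y_j^2-1)^2$, Cauchy--Schwarz gives
\[
\frac1{|I_r|}\sum_{j\in I_r}Y_{ij}y_j=\frac1{|I_r|}\sum_{j\in I_r}|y_j|\ge1-\frac2{\sqrt{|I_r|}} .
\]
As $r$ is fixed, $\near_i(y)\ge1/2$ for large $n$. Thus $F(y)\le\theta g(S_i)-\theta g_+(S_i)\le0$.

\emph{Step 2: $F$ has positive mean under the target.}
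Hold the data fixed and draw $Y^*\sim\int\Lambda_{g(s)}\nu(ds)$. Then $\bin(Y^*)=\viol(Y^*)=0$ and $\widetilde\psi(Y^*)=\psi(Y^*)$. The identifier $R^*$ of $Y^*$ is uniform. The moment bound for sums of independent signs gives, for every fixed $R\in\{\pm1\}^L$,
\begin{equation}
\E(R\cdot R^*/L)^{2r}\le(2r)^rL^{-r}\le Cn^{-3}.
\label{eq:signs}
\end{equation}
Since $\near_i(Y^*)=(R_i\cdot R^*/L)^{2r}$, equations \eqref{eq:readout} and \eqref{eq:g} yield
\[
\E F(Y^*)\ge\theta\rho_n^+-10\eta-C\theta n^{-2}\ge\tfrac12\theta\rho_n^+ .
\]
The last inequality uses \eqref{eq:floor}.

\emph{Step 3: the witness has small norm.}
Fix a compact interval $\Gamma\subset(0,\infty)$ with $\lambda(\Gamma)>0$. For $\gamma\in\Gamma$, define
\[
f_\gamma(z)=F(\sqrt D\,z_1,\dots,\sqrt D\,z_D)\,e^{-\gamma|z|^2}.
\]
The first four terms of $F$ expand into $O(D)$ monomials of degree at most six with bounded coefficients. By \eqref{eq:basis}, they contribute at most $CD^4$ to $\|f_\gamma\|_{\gH_\gamma}$.

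After the substitution, $\near_i$ becomes $(o_i\cdot z)^{2r}$, where $o_i$ equals $\sqrt D\,Y_i/|I_r|$ on $I_r$ and is zero elsewhere. We have $o_i\cdot o_j=(D/|I_r|)(R_i\cdot R_j/L)$ and $D/|I_r|\le4$. By \eqref{eq:ridge}, the last term of $F$ contributes at most $C\sqrt W$, where
\[
W=\sum_{i,j}g_+(S_i)g_+(S_j)(R_i\cdot R_j/L)^{2r}.
\]
The identifiers are independent of each other and of the $S_i$. Hence \eqref{eq:g} and \eqref{eq:signs} give
\[
\E W\le nP_S(g_+^2)+Cn^{-1}\le2 .
\]
With probability at least $1-2D^{-8}$, we thus have $W\le D^8$. On this event, $\|f_\gamma\|_{\gH_\gamma}\le CD^4$ for all $\gamma\in\Gamma$.

\emph{Step 4: conclusion.}
Step 1 gives $\int f_\gamma\,d\widehat Q\le0$. The target is supported on the unit sphere, so Step 2 gives $\int f_\gamma\,dQ^\pi\ge\frac12e^{-\gamma}\theta\rho_n^+$. On the event of Step 3,
\[
\MMD_\gamma(\widehat Q,Q^\pi)\ge c\,\theta D^{-4}\rho_n^+\ge cD^{-5}\rho_n^+\qquad\text{for all }\gamma\in\Gamma .
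\]
Equation \eqref{eq:mixture} completes the proof.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix an efficient sampler. Generate random keys, draw the data from the model above, and run the sampler. Let $p_n$ be the probability that its list contains a forgery. We claim that $p_n\to0$.

The inputs $S_i$, the messages $\msg_i$ and the circuit selected in the sampler's first stage are jointly independent of the keys. They are also independent of the random bits used to sign, mask and pad. By averaging, we may fix their values so that the conditional probability of a forgery is at least $p_n$. Build the fixed messages, the fixed circuit and the required digits of $D^{-1/2}$ into the following adversary.
\begin{enumerate}[nosep]
\item Given $vk$, request signatures of $\msg_1,\dots,\msg_n$.
\item Form $Y_1,\dots,Y_n$ and run the circuit on the digits of $z(Y_1),\dots,z(Y_n)$.
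\item Search its output for a forgery. If one is found, apply Lemma~\ref{lem:mask}(ii) to the signs of its core, and return the resulting message and signature.
\end{enumerate}
The adversary has size polynomial in $n$ and $d_n$, and hence in $L$. It signs an unqueried message with probability at least $p_n$. If $p_n$ stayed bounded away from zero along a subsequence, these adversaries would succeed with constant probability for infinitely many $L$. This would contradict Theorem~\ref{thm:signature}, so $p_n\to0$.

For each large $n$, choose a key pair for which the probability of a forgery in the original experiment is at most $p_n$. The resulting outcome model lies in $\gM_{n,d_n}$ by Lemma~\ref{lem:member}. By Lemma~\ref{lem:witness}, with probability at least $1-p_n-2D^{-8}$,
\[
\MMD_k(\widehat Q,Q^\pi)\ge cD^{-5}\rho_n^+\ge D^{-6}\rho_n^+\ge n^{-\varepsilon}\rho_n^+ .\qedhere
\]
\end{proof}

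\section{Rates for Continuous Treatments}
\label{app:dose}

\begin{proof}[Proof of Corollary~\ref{cor:dose}]
For $\|g\|_S\le1$, write $\bar g(a)=\int g(a,x)P_X(dx)$, so that $\nu g=\bar g(a_0)$.

\emph{Upper bounds by local weights.}
Choose a cube $U$ such that $a_0+hU\subseteq\mathcal A$ for all small $h>0$. Take it centered at zero if $a_0$ is interior. Say that a bounded function $K$ supported on $U$ has order $j$ if its integral is one and its moments of degrees $1,\dots,j-1$ vanish. There is such a $K$, polynomial on $U$, for every $j$. The uniform density on $U$ has order one, and it has order two when $U$ is centered.

In \eqref{eq:population}, take
\[
w(a,x)=\frac{h^{-p}K((a-a_0)/h)}{\pi_0(a\mid x)} .
\]
Then $P_S(w^2)\lesssim h^{-p}$, and
\begin{equation}
P_S(wg)-\nu g=\int K(u)\{\bar g(a_0+hu)-\bar g(a_0)\}\,du .
\label{eq:bias}
\end{equation}

In the Sobolev model, extend $g$ to $\R^{p+q}$ with bounded $H^\beta$ norm. Plancherel's theorem gives $\int\|g(\cdot,x)\|_{H^\beta(\R^p)}^2dx\lesssim1$. As $P_X$ has a bounded density, $\|\bar g\|_{H^\beta(\R^p)}\lesssim1$. The Fourier transform of $K$ satisfies $|\widehat K(\omega)-1|\lesssim\min(1,|\omega|^j)$. By Cauchy--Schwarz, the absolute value of \eqref{eq:bias} is at most a constant times
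\[
\Bigl(\int_{\R^p}\min(1,|h\omega|^{2j})(1+|\omega|^2)^{-\beta}d\omega\Bigr)^{1/2}\lesssim h^{\min(j,b)},\qquad j\ne b .
\]
In the RBF model, the derivatives of $g$ of each fixed order are uniformly bounded. Taylor's theorem then bounds \eqref{eq:bias} by $Ch^j$.

Put $b'=\min(j,b)$ and $h=n^{-1/(2b'+p)}$. The square root of \eqref{eq:population} is then $O(n^{-b'/(2b'+p)})$. Taking $j>b$ bounds $\rho_n^\pm$ in the Sobolev model. Taking $K$ uniform gives all three upper bounds on $\rho_n^+$.

\emph{The signed rate in the RBF model.}
Let $g$ be feasible for $\rho_n^\pm$. Jensen's inequality and the lower bound on $\pi_0$ give $\int_{\mathcal A}\bar g^2\lesssim1/n$. By Lemma~\ref{lem:compose}(b), $\bar g$ is uniformly within $n^{-2}$ of a polynomial of degree $N=O(\log n)$. Expanding in Legendre polynomials shows that the supremum of this polynomial on $[-1,1]^p$ is at most $(N+1)^p$ times its $L^2$ norm. Hence $\bar g(a_0)\lesssim(\log n)^pn^{-1/2}$. The lower bound is \eqref{eq:floor}.

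\emph{Lower bounds.}
In each case below, $c>0$ is a sufficiently small constant.

In the Sobolev model, let $\phi$ be smooth and compactly supported with $\phi(0)=1$. The function $g=ch^b\phi((a-a_0)/h)$ has norm $O(c)$ and $P_S(g^2)\lesssim c^2h^{2b+p}$. It is feasible for $h=n^{-1/(2b+p)}$, which gives $\rho_n^+\ge\rho_n^\pm\gtrsim h^b$.

Next, put $E(s)=1$ in the Sobolev model and $E(s)=e^{-\gamma_S|s|^2}$ in the RBF model. In both, $E$ times a quadratic polynomial with bounded coefficients has bounded norm. The function
\[
g(s)=c\,(h^2-|a-a_0|^2)E(s)
\]
has $\nu g\asymp h^2$ and $P_S(g_+^2)\lesssim c^2h^{4+p}$. Taking $h=n^{-1/(4+p)}$ gives $\rho_n^+\gtrsim n^{-2/(4+p)}$.

If $p=1$ and $a_0$ is an endpoint, then $|a-a_0|$ is affine on $\mathcal A$. The function $g(s)=c\,(h-|a-a_0|)E(s)$ has $\nu g\asymp h$ and $P_S(g_+^2)\lesssim c^2h^3$. Taking $h=n^{-1/3}$ gives $\rho_n^+\gtrsim n^{-1/3}$.

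Table~\ref{tab:rates} now follows from Proposition~\ref{prop:statistical} and Theorem~\ref{thm:main}.
\end{proof}

\end{document}
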